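# Logarithmic Dependencies and Polynomial-Size Decision Trees Can Be Learned in Time $d^{O(\sqrt{\log d})}$ under Every Smoothed Distribution of Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive search for a dependency on $k$ of $d$ attributes takes about $d^k$ steps. We show that a small random perturbation lowers this exponent, however the inputs depend on each other. Binary inputs are drawn from an arbitrary distribution, and their bits are flipped with rates chosen once at random from $[0,\sigma]$, for a constant $\sigma$. The target is generated from the flipped inputs. If it depends on only $O(\log d)$ attributes, we find a near-maximizer of the reliable fraction of information among sets of that size in time $d^{O(\sqrt{\log d})}$. The same bound holds for learning polynomial-size decision trees of any depth. The algorithm uses polynomially many labeled rows and $d^{O(\sqrt{\log d})}$ unlabeled ones. Kalai and Teng proposed this model in 2008, and the best bound we know of for it was $d^{O(\log d)}$. We also show that for unperturbed categorical data with growing domains, and for every fixed $k\ge2$, the exponent $k$ is optimal under the Strong Exponential Time Hypothesis. This holds even for telling an almost perfect dependency from data in which nothing beats chance.

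## I. Introduction

Let $\mathcal I=\{X_1,\dots,X_d\}$ be input variables and $Y$ a target, observed on $n$ rows. **Reliable dependency discovery** with size bound $k$ asks for
$$\arg\max\{\hat F_0(\mathcal X;Y):\ \mathcal X\subseteq\mathcal I,\ |\mathcal X|\le k\},$$
where $\hat F_0$ is the fraction of information corrected for chance [2], [3]. Mandros, Boley and Vreeken [1] proved that maximizing $\hat F_0$ is NP-hard and gave a refined bounding function for branch-and-bound search. They also found that greedy search is nearly optimal on real data. They left open which approximation guarantees are possible, and which structure makes typical instances easy.

Their bounding functions act late. On binary data with a balanced target, exact search prunes no set of size $\frac12\log n$ or less, unless it has already found a score of $1-o(1)$ (Sec. II-A). When $n$ and $d$ are polynomially related, the search then costs $d^{\Omega(\log d)}$. Learning theory meets the same barrier. Statistical query algorithms need $d^{\Omega(k)}$ steps to find a parity of $k=O(\log d)$ uniform bits [4], and the classical algorithm for polynomial-size decision trees takes time $d^{O(\log d)}$ [5].

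**Smoothed analysis** [6] asks whether such hard instances survive a small random perturbation. For independent inputs they do not. Decision trees become learnable in polynomial time [7], [8], and greedy splitting finds dependencies on $O(\log d)$ attributes [9]. Chandrasekaran and Klivans [10] find such dependencies in polynomial time under Markov random fields with sparse graphs and perturbed external fields.

These results restrict the dependence among the inputs, which in dependency discovery is unknown. Kalai and Teng [7, Sec. 6] proposed a model without such a restriction as an open direction: start from *any* distribution and flip the bits with randomly chosen rates. We know of no published algorithm that improves on $d^{O(\log d)}$ in this model, even for dependencies on $\Theta(\log d)$ attributes.

This paper makes three contributions.

1. For unperturbed data with domains of size $d^{o(1)}$, fixed $k\ge2$, and assuming the Strong Exponential Time Hypothesis (SETH), time $d^{k-\varepsilon}\mathrm{poly}(n)$ is not enough to separate a $k$-set of score $1-\varepsilon$ from data in which no set of any size has a positive score (Sec. III). Earlier hardness results concern exact optimization [1], or uncorrected mutual information under a size bound [11].
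2. In the model of Kalai and Teng, with binary inputs and a constant noise level, we learn any weighted sum of $s$ conjunctive rules with weights in $[-1,1]$ in time $(sd)^{O(\sqrt{\log d})}$, for inverse polynomial error. This includes decision trees with $s$ leaves, and it is our main result (Sec. IV).
3. In the same model, if the target depends on only $k=O(\log d)$ attributes, we solve reliable dependency discovery up to an additive error in time $d^{O(\sqrt{\log d})}$ (Sec. V).

The algorithm sees one perturbed distribution, is told nothing about it, and all of its work counts toward the time bound. It does not reach polynomial time, which remains open (Sec. VI). Section II fixes notation.

## II. Reliable Dependency Discovery

Logarithms have base 2. We identify attribute sets with subsets of $[d]$ and assume $d\ge2$.

### A. The Score

Let $\hat H$ and $\hat I$ denote empirical entropy and mutual information. Let $\hat m_0(\mathcal X)$ be the mean of $\hat I(\mathcal X;Y)$ over all permutations of the target column. Then
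$$\hat I_0(\mathcal X;Y)=\hat I(\mathcal X;Y)-\hat m_0(\mathcal X),\qquad \hat F_0=\hat I_0/\hat H(Y).$$
A **cell** of $\mathcal X$ is a maximal set of rows that agree on $\mathcal X$. Let $H_j$ be the expected empirical entropy of $j$ target entries drawn without replacement. Summing over cells gives
$$n\hat I_0(\mathcal X;Y)=\sum_{\text{cells }c}|c|\,\bigl(H_{|c|}-\hat H(Y\mid c)\bigr).\tag{1}$$
If $\mathcal X$ and $Y$ take $a$ and $b$ values, then by [3, Thm. 7]
$$0\le\hat m_0(\mathcal X)\le\log\Bigl(1+\frac{(a-1)(b-1)}{n-1}\Bigr).\tag{2}$$
The refined bounding function of [1] is $1-\hat m_0(\mathcal X\cup\{Y\})/\hat H(Y)$. On binary data with a balanced target it is $1-O(2^{|\mathcal X|}/n)$ by (2), which gives the claim in Sec. I.

### B. Smoothed Inputs

**Definition 1.** Fix $\sigma\in(0,\frac12]$ and an arbitrary distribution of a hidden vector $X^\circ\in\{-1,1\}^d$. Draw **rates** $u_{i,b}$, for $i\in[d]$ and $b=\pm1$, once, independently and uniformly from $[0,\sigma]$. A row $X$ of the **smoothed distribution** is obtained by drawing $X^\circ$ and flipping each bit $i$ independently with probability $u_{i,X_i^\circ}$. The target is then drawn from a law $p(Y\mid X)$ that was fixed before the rates.

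The algorithm sees neither $X^\circ$ nor the rates. The rates must be random, since equal rates leave the uniform distribution unchanged. In Secs. IV and V, constants in $O(\cdot)$ depend only on $\sigma$.

Put $m_{i,b}=b(1-2u_{i,b})$ and $r_i=\min_b u_{i,b}$. Given $X^\circ$, the bits $X_i$ are independent with means $m_{i,X_i^\circ}$, and each takes either value with probability at least $r_i$. Write $\mathbb E_u$ for expectation over the rates. Then
$$\mathbb E_u\, r_i=\sigma/3,\qquad \mathbb E_u\, r_i^{-1/2}\le4/\sqrt\sigma.\tag{3}$$
Plain $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to a random row for fixed rates.

We identify a function on $\{-1,1\}^d$ with its multilinear expansion $g=\sum_M\hat g(M)\chi_M$, where $\chi_M(x)=\prod_{i\in M}x_i$. The mixed partial derivative in the variables of $B$ is $\partial_B$.

**Proposition 1.** *For every $g$ and $B$, we have $|\mathbb E\,\partial_Bg|\le\|\partial_Bg\|\le\|g\|\prod_{i\in B}r_i^{-1/2}$.*

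*Proof.* Condition on $X^\circ$ and on all bits except $X_i$. Then $g$ is affine in $X_i$ with slope $\partial_ig$, and $X_i$ has variance at least $r_i$. Hence $\|g\|^2\ge r_i\|\partial_ig\|^2$. Iterate over $i\in B$. ∎

A **rule** is the indicator of a conjunction, $1_C(x)=\prod_{i\in C}(1+a_ix_i)/2$ with signs $a_i=\pm1$. An **$s$-rule sum** is a function
$$f=\sum_{t=1}^s w_t1_{C_t},\qquad |w_t|\le1,$$
with no limit on the lengths $|C_t|$. A decision tree with $s$ leaves and values in $[0,1]$ is an $s$-rule sum. A $[0,1]$-valued function of $k$ attributes is a $2^k$-rule sum. The rule $1_C$ has $2^{|C|}$ coefficients of modulus $2^{-|C|}$. So, as for trees [12],
$$\sum_M|\hat f(M)|\le s,\qquad|\hat f(M)|\le s2^{-|M|}.\tag{4}$$

## III. Hardness without Smoothing

**Theorem 2.** *Assume SETH, and fix $k\ge2$ and $\varepsilon\in(0,1)$. No algorithm with running time $d^{k-\varepsilon}\mathrm{poly}(n)$ distinguishes the following cases on categorical data with $n=d^{o(1)}$ rows and a balanced binary target:*

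a) *some set of $k$ attributes has $\hat F_0\ge1-\varepsilon$;*

b) *every nonempty attribute set has $\hat F_0<0$.*

Enumerating the $k$-sets distinguishes the two cases, so the exponent is tight. The reduction applies the protocol of Aaronson and Wigderson [13] in the manner of distributed PCPs [14], [15]. The target is hidden by a conditional disclosure scheme in the style of [16]. Shamir's secret sharing [17] makes oversized sets split the data into single rows, which earn nothing in (1).

*Proof.* In the $k$-orthogonal vectors problem we are given $k$ lists of $N$ binary vectors. We ask for one vector per list such that their coordinatewise product is zero. Under SETH this cannot be decided in time $N^{k-\Omega(1)}$ in any dimension $\omega(\log N)$ [18], [19]. We use dimension $m^2$ with $m=\lceil\log^{2/3}N\rceil$, and fix a prime $p\in(m^2,2m^2]$.

View a vector $v$ as an $m\times m$ array. Let $v_r\in\mathbb F_p[x]$ be the polynomial of degree less than $m$ that interpolates row $r$ at $1,\dots,m$. For a tuple $v^1,\dots,v^k$ put
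$$\Phi=\sum_{r=1}^m\prod_{j=1}^kv^j_r .$$
Since $p>m^2$, the tuple is orthogonal exactly when $\sum_{x=1}^m\Phi(x)=0$. We build one dataset for each polynomial $\Psi$ of degree less than $km$ with $\sum_{x=1}^m\Psi(x)=0$. It will satisfy a) if some tuple has $\Phi=\Psi$, and b) otherwise.

*Construction.* Let $\mathbb K$ be the field with $p^{1+km+k}$ elements, and fix an injection $\alpha:[k]\times\mathbb F_p^m\to\mathbb K$. There is one **main row** for each triple $(x,y,g)$, where $x\in\mathbb F_p$, $y\in\{0,1\}$, and $g\in\mathbb K[z]$ has degree at most $k$. Its target value is $y$. Read the coefficient of $z^k$ in $g$ as a vector over $\mathbb F_p$ with entries $a$, $b_{j,r}$ and $c_j$, for $j\in[k]$ and $r\in[m]$. Set $b_{0,r}=a$ and
$$w=y+a\Psi(x)-\sum_rb_{k,r}+\sum_jc_j .$$
A vector $v$ in list $j$ has **type** $(j,v(x))$ at $x$, where $v(x)=(v_r(x))_r$. It yields one attribute, with value
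$$\Bigl(x,\ w,\ c_j,\ \bigl(v_r(x)b_{j-1,r}-b_{j,r}\bigr)_{r},\ g\bigl(\alpha(j,v(x))\bigr)\Bigr).$$

Let $n_1$ be the number of main rows. Add $n_2=4kmn_1/p$ rows in pairs. The two rows of a pair have different target values, and every attribute assigns them a symbol unique to the pair. Thus $d=kN$ and $\hat H(Y)=1$. Both $n$ and the number of datasets are $p^{O(k^2m)}=N^{o(1)}$, so all datasets can be built in time $N^{1+o(1)}$.

*Cells.* Fix a nonempty attribute set $\mathcal X$ and a value $x$, and draw $(y,g)$ uniformly. If $\mathcal X$ has more than $k$ types at $x$, its values determine $g$ and then $y$. All cells with this $x$ are then single rows.

Otherwise the at most $k$ evaluations of $g$ are independent of $(y,a,b,c)$. If some list $j$ is absent from $\mathcal X$, then $c_j$ masks $w$, and all cells with this $x$ are balanced.

In the remaining case there is exactly one type per list. Let $v^1,\dots,v^k$ represent these types. The $c_j$ and the fourth components are jointly uniform and independent of $(a,y)$. By induction on $j$, the fourth components determine $b_{j,r}-a\prod_{i\le j}v_r^i(x)$. Given all these values, observing $w$ is therefore equivalent to observing
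$$y+a\bigl(\Psi(x)-\Phi(x)\bigr).$$
If $\Phi(x)\ne\Psi(x)$, the cells are balanced. If $\Phi(x)=\Psi(x)$, they have $p$ rows each and a constant target.

*Scores.* In (1), single rows contribute zero, balanced cells contribute at most zero, and any cell contributes at most its size. Each added row contributes $H_2-1\in[-1,-\frac13]$, since $H_2=n/(2n-2)$. The binary entropy of a frequency $\pi$ is at least $4\pi(1-\pi)$, which gives $H_p\ge1-1/p$.

If some tuple has $\Phi=\Psi$, its $k$ attributes satisfy $n\hat I_0\ge n_1(1-1/p)-n_2=(1-o(1))n$. This is a) for large $N$.

Suppose no tuple has $\Phi=\Psi$. A set $\mathcal X$ that misses a list has no positive contribution. Otherwise fix one tuple inside $\mathcal X$. Positive contributions occur only at roots of its polynomial $\Phi-\Psi$, and there are fewer than $km$ roots. Hence $n\hat I_0\le kmn_1/p-n_2/3<0$, which is b). ∎

## IV. Block Search on Smoothed Inputs

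**Theorem 3.** *Fix $\sigma\in(0,\frac12]$. In the model of Definition 1, let $Y\in\{0,1\}$, and let $f(x)=p(Y=1\mid X=x)$ be an $s$-rule sum. For $\varepsilon,\delta\in(0,\frac12]$ put $S=sd/(\varepsilon\delta)$. Given $s,\varepsilon,\delta$, an algorithm returns a polynomial $g$ with $\sum_M|\hat g(M)|\le s$ such that*
$$\|g-f\|^2\le\varepsilon$$
*with probability at least $1-\delta$ over the rates, the sample and its own coins. It uses $S^{O(1)}$ labeled rows. Its running time and its number of unlabeled rows are $S^{O(\sqrt{\log d})}$.*

For a Boolean decision tree, rounding $g$ gives a classifier with error at most $4\varepsilon$.

Like Kalai and Teng [7], we build the important monomials of $f$ from their subsets, which the perturbation makes visible. For independent inputs, Parseval's identity keeps the number of candidates small. For dependent inputs, almost every monomial may be correlated with $Y$. We therefore use a statistic that has few large values by construction, and prove that it still detects a whole block of a true monomial.

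Throughout this section, $\Lambda=\log S$, and the block length is $\ell=\lceil\Lambda/\sqrt{\log d}\,\rceil$.

### A. Heavy Sets

We first show that the large coefficients of $f$ suffice, although the data may be far from uniform.

**Lemma 4.**  *There is $\gamma\ge S^{-O(1)}$ with the following property. Call $M$ **heavy** if $|\hat f(M)|\ge\gamma$. With probability at least $1-\delta/4$, some $\tilde f$ supported on heavy sets, with coefficient $\ell_1$-norm at most $s$, satisfies $\|f-\tilde f\|^2\le\varepsilon/4$.*

*Proof.* For an integer $\kappa$, let $\omega_j=\Pr[\mathrm{Bin}(j,\frac12)\le\kappa]$. Let $W$ multiply the coefficient of each $\chi_M$ by $\omega_{|M|}$. Then $W$ fixes every rule of length at most $\kappa$.

The number $\omega_j$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^\kappa$ in $((1+\zeta)/2)^j$. Therefore
$$Wg(x)=\sum_{i=0}^{\kappa}\ \operatorname*{avg}_{|\zeta|=1}\ \zeta^{-i}\,g\Bigl(\frac{1+\zeta}2\,x\Bigr).$$
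At the point $\frac{1+\zeta}2X$, each factor of a rule has modulus at most $1$, and at most $\frac12$ if $X$ violates its literal. Hence
$$\Bigl\|1_C\Bigl(\frac{1+\zeta}2X\Bigr)\Bigr\|^2\le\prod_{i\in C}\Bigl(1-\frac{3r_i}4\Bigr).$$
By (3), the right side has expectation $(1-\sigma/4)^{|C|}$. The case $\zeta=1$ covers $1_C$ itself, so
$$\mathbb E_u\|Wf-f\|\le s(\kappa+2)e^{-\sigma\kappa/8}.$$
Choose $\kappa=O(\Lambda)$ to make this at most $\delta\sqrt\varepsilon/16$. Then $\|Wf-f\|\le\sqrt\varepsilon/4$ with probability at least $1-\delta/4$.

Set $\gamma=2^{-9\kappa}$, and obtain $\tilde f$ by deleting the non-heavy terms of $Wf$. This changes each value by at most
$$\sum_M\omega_{|M|}\min\{|\hat f(M)|,\gamma\}\le\sum_t\min\Bigl\{\gamma2^{|C_t|},\ \Pr[\mathrm{Bin}(|C_t|,\tfrac14)\le\kappa]\Bigr\}.$$
If $|C_t|\le8\kappa$, the first entry is at most $2^{-\kappa}$. Otherwise the second is at most $e^{-\kappa/4}$, by Hoeffding's inequality. The total is at most $se^{-\kappa/4}\le\sqrt\varepsilon/4$. ∎

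By (4), there are at most $s/\gamma$ heavy sets. Each has size at most $h=\lceil\log(s/\gamma)\rceil=O(\Lambda)$.

### B. Anticoncentration for Rule Sums

Our statistics are polynomials in the means $m=(m_{i,b})$, and their degree can be as large as $d$. The next lemma gives a bound that depends on the number of rules instead. Analytic continuation has been used before for small-ball bounds in smoothed learning [20].

We need the **two-constants theorem** [21]. Given a disc $\Omega$, a smaller closed disc $\Omega_0$ in its interior, and an interior point $z_1$, there is $\alpha\in(0,1]$ such that every bounded analytic $\varphi$ on $\Omega$ satisfies
$$|\varphi(z_1)|\le\bigl(\sup\nolimits_\Omega|\varphi|\bigr)^{1-\alpha}\bigl(\sup\nolimits_{\Omega_0}|\varphi|\bigr)^\alpha .$$

**Lemma 5.** *There is $c=c(\sigma)\ge1$ such that the following holds for all $L\ge2$. Let*
$$P(m)=\sum_{t=1}^s\mathbb E\Bigl[G_t\prod_{i\in C_t}\frac{1+a_{t,i}\,m_{i,X_i^\circ}}2\Bigr],$$
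*where the joint law of $X^\circ$ and the real variables $G_t$ does not depend on the means that occur in the products. Suppose $s\le L$ and $\sum_t\mathbb E|G_t|\le L$. Suppose also that $|P(v)|\ge1/L$ at a point $v$ with $v_{i,1}=v_{i,-1}\in\{-1,0,1\}$, nonzero for at most $\log L$ attributes $i$. Then $|P(m)|\ge L^{-c}$ with probability at least $1-2/L$.*

*Proof.* Put $\lambda_i=1-r_i/2+\sigma/12$. Then $\lambda_i\ge\frac34$ and $\mathbb E_u\lambda_i\le e^{-\sigma/12}$. By Markov's inequality, with probability at least $1-1/L$,
$$\sum_t\mathbb E|G_t|\;e^{\sigma|C_t|/12}\prod_{i\in C_t}\lambda_i\le L^2.\tag{5}$$
Steps 1 and 2 hold for every $m$ that satisfies (5).

*Step 1: $P$ is large somewhere near $m$.* Consider $\varphi(z)=P(m+z(v-m))$ on the disc with real diameter $[-\sigma/6,\frac32]$. Each factor of a product is affine in $z$ with real coefficients, so its modulus is largest at an endpoint of this diameter.

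Suppose $v$ vanishes at attribute $i$. Then the factor is $\pi+z(\frac12-\pi)$ for some $\pi\in[0,1-r_i]$. Its modulus is at most $\max\{\pi+\sigma/12,\frac34\}\le\lambda_i$. For each of the at most $\log L$ other attributes, the modulus is at most $\frac32\le2\lambda_i$. So $|\varphi|\le L^3$ on the disc.

Since $|\varphi(1)|\ge1/L$, the two-constants theorem gives $z$ with $|z|\le\sigma/12$ and $|\varphi(z)|\ge L^{-c_1}$, where $c_1=c_1(\sigma)$. The polynomial $P$ is affine in each variable, and each coordinate of $z(v-m)$ has modulus at most $\sigma/6$. Taylor expansion at $m$ yields
$$\sum_F|\partial_FP(m)|\,(\sigma/6)^{|F|}\ge L^{-c_1},\tag{6}$$
where $F$ ranges over sets of variables $m_{i,b}$.

*Step 2: a small fixed family of derivatives suffices.* Let $\mathcal F$ consist of the sets $F$ whose attributes all lie in one rule of length at most $K_0$. Only longer rules contribute to derivatives outside $\mathcal F$. Their total contribution to (6) is at most
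$$\sum_{t:\,|C_t|>K_0}\mathbb E|G_t|\prod_{i\in C_t}\Bigl(1-r_i+\frac\sigma{12}\Bigr)\le L^2e^{-\sigma K_0/12}.$$
Hence, for a suitable $K_0=O(\log L)$,
$$\sum_{F\in\mathcal F}|\partial_FP(m)|\ge L^{-c_1}/2.\tag{7}$$

*Step 3: derivatives rarely dominate the value.* Each variable $y=m_{i,b}$ is uniform on an interval of length $2\sigma$. Thus $\mathbb E_u|y-y_0|^{-1/2}\le2/\sqrt\sigma$ for every real $y_0$.

Let $\partial_FP\not\equiv0$ and $y\in F$. Almost surely $P=(y-y_0)\,\partial_yP$, where $y_0$, $\partial_yP$ and $\partial_FP$ do not depend on $y$. Integrating over $y$ and inducting on $|F|$ gives
$$\mathbb E_u\,|\partial_FP/P|^{1/2}\le(2/\sqrt\sigma)^{|F|}.$$
Sum this over $\mathcal F$ and use subadditivity of the square root. By Markov's inequality, with probability at least $1-1/L$,
$$\Bigl(\sum_{F\in\mathcal F}|\partial_FP|\big/|P|\Bigr)^{1/2}\le Ls\,(1+2/\sqrt\sigma)^{2K_0}=L^{O(1)}.$$
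Together with (7), this proves the lemma. ∎

### C. Interaction Effects

Let $A$ be the part of a monomial found so far, let $R$ be a further attribute set, and put $U=A\cup R$. Define
$$V=\operatorname{span}\{\chi_E:\ E\subseteq U,\ |E\setminus A|\le2\ell\}.$$
A **block** is a nonempty set $T\subseteq U\setminus A$ with $|T|\le\ell$. For a block $T$ put $D_Tg=\mathbb E\,\partial_{A\cup T}\,g$. This is a discrete version of the average derivative [22].

**Definition 2.** The **fit** of a random variable $Y'$ is the minimizer over $g\in V$ of
$$\|Y'-g\|^2+\mu\sum_E\hat g(E)^2+\mu\sum_{\text{blocks }T}(D_Tg)^2.\tag{8}$$
The **effect** $e_T(Y')$ is $D_T$ applied to this fit.

**Lemma 6.** *For every $\mu>0$ we have $\sum_Te_T(Y')^2\le\|Y'\|^2/\mu$. Moreover, $e_T(Y')=\mathbb E[Y'Z_T]$ for some $Z_T\in V$ that depends only on the law of $X_U$ and satisfies $\|Z_T\|\le\mu^{-1/2}$.*

*Proof.* Comparing with $g=0$ in (8) gives the first claim. Let $\mathbf G$ be the Gram matrix of the monomials in $V$, and $\mathbf D$ the matrix of the functionals $D_T$. The vector of effects is
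$$\mathbf D\,(\mathbf G+\mu\mathbf I+\mu\mathbf D^{\top}\mathbf D)^{-1}\,\bigl(\mathbb E[Y'\chi_E]\bigr)_E .\tag{9}$$
This defines $Z_T$. Finally, $\|Z_T\|^2=e_T(Z_T)\le\mu^{-1/2}\|Z_T\|$. ∎

So few blocks have a large effect. It remains to show that true blocks are among them. Split a heavy set into disjoint parts, $M=A\cup T\cup N$, with $1\le|T|\le\ell$. Given $K$, say that $R$ **isolates** this split if

- $T\subseteq R$ and $R\cap N=\emptyset$, and
- $|(C_t\cap R)\setminus M|\le\ell$ for every rule with $|C_t|\le K$.

Put $L=24hs/(\gamma\delta)=S^{O(1)}$.

**Lemma 7.** *There are $K=O(\Lambda)$ and $\mu,\tau\ge S^{-O(1)}$, determined by $\sigma,s,d,\varepsilon,\delta$, with the following property. For every fixed split of a heavy set and every fixed isolating $R$, we have $|e_T(Y)|\ge\tau$ with probability at least $1-6/L$.*

*Proof.* Put $B=A\cup T$ and $O=[d]\setminus U$. Then $U\cap M=B$ and $N\subseteq O$. Define
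$$f_N=\sum_{E\subseteq U}\hat f(E\cup N)\,\chi_E .$$
Rule $t$ contributes $\pm w_t2^{-|C_t\cap O|}1_{C_t\cap U}$ to $f_N$ if $N\subseteq C_t$, and zero otherwise. We show that $f_N$ has a large effect, and then transfer this to $Y$.

*Step 1: $D_Tf_N$ is large.* View $D_Tf_N=\mathbb E\,\partial_Bf_N$ as a polynomial in the means of $U\setminus B$. It has the form required by Lemma 5, with constants $|G_t|\le1$. Its value at $v=0$ is $\hat f(M)$, and $|\hat f(M)|\ge\gamma\ge1/L$. So with probability at least $1-2/L$,
$$|D_Tf_N|\ge L^{-c}.$$

*Step 2: the fit preserves it.* Put $\Theta=L(4/\sqrt\sigma)^h$ and $\beta=L^{-c}/(4\Theta)$. By (3), $\prod_{i\in B}r_i^{-1/2}\le\Theta$ with probability at least $1-1/L$.

Let $g^\circ$ be the part of $f_N$ that comes from rules of length at most $K$. The contribution of rule $t$ to $f_N$ has expected squared norm at most $(1-\sigma/3)^{|C_t|}$. Hence, with probability at least $1-1/L$,
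$$\|f_N-g^\circ\|\le Ls\,e^{-\sigma K/6}.$$
Choose $K=O(\Lambda)$ to make this at most $\beta$.

Since $R$ is isolating, $g^\circ\in V$. Its coefficients have $\ell_1$-norm at most $s$, and so the sum of $|D_{T'}g^\circ|$ over all blocks $T'$ is at most $s4^\ell$. Choose
$$\mu=\beta^2/(2s^216^\ell),$$
which is at least $S^{-O(1)}$ because $\ell\le\Lambda+1$. For $Y'=f_N$, the objective (8) at $g^\circ$ is at most $2\beta^2$. The fit of $f_N$ is therefore within distance $2\beta$ of $f_N$. Proposition 1 gives
$$|e_T(f_N)|\ge|D_Tf_N|-2\beta\Theta\ge L^{-c}/2.\tag{10}$$

*Step 3: transfer to $Y$.* The events used so far depend only on the rates of $U$. Fix rates of $U$ that satisfy them. This fixes $Z_T$, while the rates of $O$ remain independent and uniform. By conditional independence given $X^\circ$,
$$e_T(Y)=\mathbb E\Bigl[Z_T\,f\bigl(X_U,(m_{i,X_i^\circ})_{i\in O}\bigr)\Bigr]=:P(m).$$
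This has the form of Lemma 5, with rules $C_t\cap O$ and $G_t=w_tZ_T1_{C_t\cap U}$. By Lemma 6, $\sum_t\mathbb E|G_t|\le L'$, where $L'=s\mu^{-1/2}\ge4L^c$.

For $z\in\{-1,1\}^N$, let $v^z$ set both means of each $i\in N$ to $z_i$, and all other means of $O$ to zero. At this point the attributes in $O$ no longer depend on $X^\circ$, and
$$\operatorname*{avg}_z\ \chi_N(z)\,P(v^z)=\mathbb E[Z_Tf_N]=e_T(f_N).$$
By (10), some $z$ has $|P(v^z)|\ge1/L'$. Also $2^{|N|}\le2^h\le L'$. Lemma 5 now gives $|e_T(Y)|\ge\tau:=(L')^{-c}$, except with probability $2/L'\le2/L$. ∎

### D. The Algorithm

Isolating sets are found by sampling, as in random restriction arguments [23]. Let
$$\rho=2^{-\lceil(K+\log2s)/\ell\rceil},$$
and put each attribute in $R$ independently with probability $\rho$. The first condition for isolation holds with probability at least $\rho^\ell2^{-h}$. The second concerns only attributes outside $M$, and it fails with probability at most $s2^K\rho^\ell\le\frac12$.

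So $R$ isolates a given split with probability at least $\rho^\ell2^{-h-1}\ge S^{-O(1)}$. Choose $Q=S^{O(1)}$ so that $Q$ independent draws all fail with probability at most $1/L$.

> **Algorithm 1: BlockSearch**
>
> 1. Draw $R_1,\dots,R_Q$ and set $\mathcal L=\{\emptyset\}$.
> 2. Perform $\lceil h/\ell\rceil$ rounds. For each $A$ in $\mathcal L$ at the start of the round, and each $R_j$:
>    - estimate the effects $e_T(Y)$ of all blocks;
>    - keep the blocks whose estimate has modulus at least $\tau/2$, but at most $16/(\mu\tau^2)$ of them;
>    - for each kept block with $|A\cup T|\le h$, add $A\cup T$ to $\mathcal L$.
> 3. Among polynomials supported on $\mathcal L$ with coefficient $\ell_1$-norm at most $s$, return one whose empirical squared error is within $\varepsilon/4$ of the minimum.

*Proof of Theorem 3.* Cut each heavy set into at most $\lceil h/\ell\rceil$ ordered pieces of size at most $\ell$. Each piece $T$ defines a split, in which $A$ is the union of the earlier pieces. There are at most $hs/\gamma$ splits in total.

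With probability at least $1-\delta/4$, every split is isolated by some $R_j$. Take the first such $R_j$ for each split. This choice is independent of the rates, so Lemma 7 applies. With further failure probability at most $\delta/4$, all of these effects have modulus at least $\tau$.

The Appendix shows that the stated samples provide the following with probability at least $1-\delta/4$:

- estimates of all effects to within $\tau/4$;
- estimates of $\mathbb E\chi_E$ and $\mathbb E[Y\chi_E]$, for all $|E|\le2h$, to within $\varepsilon/(12s^2)$.

Every block that passes the threshold then has an effect of modulus at least $\tau/4$. By Lemma 6, the cap in line 2 discards none of them. Induction on the rounds shows that $\mathcal L$ contains every heavy set.

Hence the polynomial $\tilde f$ of Lemma 4, which exists except with probability $\delta/4$, is feasible in line 3. For every feasible $g$, the empirical mean of $g^2-2Yg$ is within $\varepsilon/4$ of its expectation, which is $\|g-f\|^2-\|f\|^2$. The output therefore satisfies
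$$\|g-f\|^2\le\|\tilde f-f\|^2+3\varepsilon/4\le\varepsilon .$$

Each round multiplies $|\mathcal L|$ by at most $1+16Q/(\mu\tau^2)=S^{O(1)}$, and there are $O(\sqrt{\log d})$ rounds. Each fit has dimension at most
$$\Delta=2^h(d+1)^{2\ell}=S^{O(\sqrt{\log d})}.$$
Line 3 is a convex quadratic program in $|\mathcal L|$ variables. The total time is $S^{O(\sqrt{\log d})}$. ∎

## V. Recovering Reliable Dependencies

We now turn the learned polynomials into an attribute set. The target may be noisy and may have any number of classes.

**Theorem 8.** *In the model of Definition 1, let $Y$ take $q$ values, and let $p(Y\mid X)$ depend only on an unknown set $J$ of at most $k$ attributes. For $\varepsilon,\delta\in(0,\frac12]$ put $S=2^kqd/(\varepsilon\delta)$. Given $k,q,\varepsilon,\delta$, and with the time and sample bounds of Theorem 3 for this $S$, one can find a set $\mathcal X$ such that, with probability at least $1-\delta$:*

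a) *$\mathcal X\subseteq J$ and $I(\mathcal X;Y)\ge I(\mathcal I;Y)-\varepsilon$;*

b) *on the labeled sample, $\hat I_0(\mathcal X;Y)\ge\max_{|\mathcal Z|\le k}\hat I_0(\mathcal Z;Y)-\varepsilon$;*

c) *if $Y$ is a function of $X$, then $\mathcal X$ is exactly the set of attributes on which this function depends.*

Statement b) says that $\mathcal X$ maximizes $\hat F_0$ among sets of size at most $k$, up to an additive $\varepsilon/\hat H(Y)$.

*Proof.* Put
$$\theta=\frac{\varepsilon^2}{72kq^2},\qquad\Theta=\frac4\delta\Bigl(\frac4{\sqrt\sigma}\Bigr)^k,\qquad\eta=\frac\theta\Theta,\qquad r=\frac{\sigma\delta}{8d}.$$
With probability at least $1-\delta/2$, every $r_i$ is at least $r$, and $\prod_{i\in J}r_i^{-1/2}\le\Theta$. Every value of $X_J$ then has probability at least $\Theta^{-2}$.

Each $f_y(x)=p(y\mid x)$ is a $2^k$-rule sum. Apply Theorem 3 to each class, with failure probability $\delta/(4q)$, to obtain $g_y$ with $\|g_y-f_y\|^2\le r\eta^2/16$. By Proposition 1, $\|\partial_ig_y-\partial_if_y\|\le\eta/4$ for all $i$.

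Since $|\partial_ig_y|\le2^k$, all norms $\|\partial_ig_y\|$ can be estimated to within $\eta/4$ from $S^{O(1)}$ fresh rows, with failure probability $\delta/8$. Let $\mathcal X$ contain $i$ if the estimate exceeds $\eta/2$ for some $y$.

If $i\notin J$, then $\partial_if_y=0$ for all $y$, so $i\notin\mathcal X$. If $i\in J\setminus\mathcal X$, then $\|\partial_if_y\|\le\eta$, and hence $|\partial_if_y|\le\theta$ everywhere. This proves c), since in a functional dependency each relevant attribute has a derivative of modulus $\frac12$ somewhere.

It also follows that $p(y\mid X)$ and $p(y\mid\mathcal X)$ differ by at most $2k\theta$. On $[0,1]$ we have
$$|x\log x-x'\log x'|\le2\sqrt{|x-x'|}.\tag{11}$$
Therefore $I(\mathcal I;Y)-I(\mathcal X;Y)\le2q\sqrt{2k\theta}=\varepsilon/3$, which proves a).

Finally, apply Hoeffding's inequality to every cell probability of every set of at most $k$ attributes, with and without $Y$. By (11) and (2), a sample of $S^{O(1)}$ rows gives
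$$|\hat I_0(\mathcal Z;Y)-I(\mathcal Z;Y)|\le\varepsilon/3\quad\text{for all }|\mathcal Z|\le k,$$
with failure probability $\delta/8$. Since $I(\mathcal Z;Y)\le I(\mathcal I;Y)$, statement b) follows. ∎

## VI. Conclusion

For worst-case categorical data and fixed $k$, SETH rules out any improvement in the exponent of exhaustive search, even if one only wants a positive score. For smoothed binary inputs and a target that depends on $\Theta(\log d)$ attributes, the exponent falls to $O(\sqrt{\log d})$, with no assumption on the dependence among the inputs. The two results concern different classes of data, so they are not a separation within a single class.

We do not know whether polynomial time is possible in the smoothed model. A natural attempt is to restrict each fit to the candidates found earlier. Those candidates depend on all the rates, however, and Step 3 of Lemma 7 needs $Z_T$ to be independent of the rates outside $U$.

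It is also open whether polynomially many unlabeled rows suffice for our time bound, and whether the bound extends to DNF formulas. Our results give no guarantee for the greedy algorithm of [1]. The constants in our exponents grow as $\sigma$ decreases, and we have not evaluated the algorithm empirically.

## Appendix

We verify the estimates used in the proof of Theorem 3. Fix the rates and $R_1,\dots,R_Q$. The bounds below hold simultaneously for all $|A|\le h$, so they cover the sets that the algorithm chooses adaptively. The algorithm computes only the quantities it needs.

*Unlabeled rows.* Every entry of $\mathbf G$ and $\mathbf D$ is zero or a moment $\mathbb E\chi_E$ with $|E|\le h+4\ell$. By Hoeffding's inequality, $O(\xi^{-2}\Lambda\log d)$ rows estimate all these moments to within $\xi$, with failure probability $\delta/12$.

The matrix inverted in (9) and its empirical version both dominate $\mu\mathbf I$, and both have dimension at most $\Delta$. The identity $\mathbf A^{-1}-\mathbf B^{-1}=\mathbf A^{-1}(\mathbf B-\mathbf A)\mathbf B^{-1}$ then shows that the empirical version $\tilde Z_T$ is within $(\Delta/\mu)^{O(1)}\xi$ of $Z_T$ in coefficient $\ell_1$-norm. Taking $\xi=\tau(\mu/\Delta)^{O(1)}$ gives $|\tilde Z_T-Z_T|\le\tau/8$ everywhere. This needs $S^{O(\sqrt{\log d})}$ rows.

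*Labeled rows.* By Lemma 6, $YZ_T$ has variance at most $1/\mu$. The median-of-means estimator [24] therefore attains accuracy $\tau/8$ with failure probability $\delta'$ from $O(\mu^{-1}\tau^{-2}\log(1/\delta'))$ rows. There are at most $Q(d+1)^{h+\ell}$ triples $(A,R_j,T)$. So $S^{O(1)}$ rows serve all of them, with total failure probability $\delta/12$.

Replacing $Z_T$ by $\tilde Z_T$ moves every group mean, and hence their median, by at most $\tau/8$. All effects are thus estimated to within $\tau/4$.

Finally, Hoeffding's inequality and a union bound over $|E|\le2h$ give the moments needed in line 3 from $S^{O(1)}$ labeled rows, again with failure probability $\delta/12$.
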